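\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,xcolor}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\greybox}[1]{\par\medskip\noindent
  \fcolorbox{black}{black!5}{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{#1}}\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\title{Classical Additive Estimation of Product Observables\\ in Stabilizer States, and Gate Placement\\ in Quantum Neural Networks}
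\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterized quantum circuit (PQC) with one encoding layer reaches high Fourier frequencies when entangling gates spread its readout over many qubits, and it gives them large amplitudes when its state is entangled too. We ask whether such a placement also takes the circuit beyond classical computation. Our main theorem is that, for every $N$-qubit stabilizer state and every tensor product of operators of norm at most one acting on $O(\log N)$ qubits each, a classical algorithm estimates the expectation value to additive error $\epsilon$ in time $\poly(N)/\epsilon^{2}$. Earlier algorithms restricted the interaction graph or required the non-Clifford gates to be diagonal. The theorem settles the stabilizer mean-value case of graph-based forrelation, a problem that Bravyi, Gosset, Grier and Schaeffer left open on general graphs. We prove that after conditioning on suitable local Pauli measurements, the expectation value becomes a sum whose absolute values add up to at most one, and we sample this sum with an algorithmic form of the Brascamp--Lieb inequality over $\F_2$. Consequently, if a PQC consists of a Clifford state preparation, arbitrary encoding and trainable gates on disjoint blocks of logarithmic size, and one Ising round or Clifford circuit before a single-qubit readout, then its output can be estimated additively in polynomial time on every graph. With single-qubit blocks, $CZ$ couplings on the state side and an additional trainable first rotation layer, the cost grows by a factor of at most $(9/8)^{N}$. Arbitrary Ising couplings on the state side remain open.
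\end{abstract}

\section{Introduction}
Parameterized quantum circuits (PQCs) with Pauli encodings compute finite Fourier series \citep{schuld}, and their design is often judged by the frequencies and amplitudes they can produce. A classical program can produce a high frequency too. A design is worth running on quantum hardware only if its output is also hard to obtain classically, at the inverse-polynomial precision that measurement provides. Which placements of trainable and entangling gates can meet this second requirement?

\citet{oh} give a placement that meets the first. A local rotation, an Ising round and another local rotation spread a single-qubit readout over all its neighbours, which makes every frequency up to its degree plus one reachable. A product state leaves the top frequency exponentially weak, whereas a graph state raises it to unit amplitude. Their procedure uses only the star around the measured qubit, and a star is easy to simulate. The natural next step is to entangle the state over the whole interaction graph. The circuit then has linearly many non-Clifford gates, a light cone that can contain every qubit, Pauli strings of full weight and, on most graphs, large treewidth. The usual simulation methods give no polynomial bound for it. Its output is an instance of \emph{graph-based forrelation}, whose complexity on general graphs was left open by \citet{bggs}.

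We start from the bilinear view of \citet{oh}, in which the output pairs the components of an effective state with those of an effective observable. Each side has a simple form. The spread readout is a combination of three tensor products, and a graph state is supported on a linear space of Pauli strings. The pairing is nevertheless an exponentially long signed sum, and its absolute values can add up to an exponentially large number. The Brascamp--Lieb inequality attributes this excess to a subspace of Pauli strings. We show that the responsible subspace can always be chosen to commute \emph{block by block}, so that one round of local Pauli measurements removes the whole excess. We then show how to sample the remaining sum.

The paper makes three contributions.
\\
\textbf{(i) An estimator for every stabilizer state.} For any tensor product of contractions on blocks of $O(\log N)$ qubits, we construct in polynomial time an unbiased estimator of the expectation value whose modulus is at most $1+\eta$, for any fixed $\eta>0$ (Theorem~\ref{thm:main}).
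\\
\textbf{(ii) A Brascamp--Lieb sampler.} For linear maps over $\F_2$ into spaces of polynomial cardinality and exponents $\frac12$, we give a polynomial-time importance sampler whose weights are bounded by $1+\eta$ times the Brascamp--Lieb constant (Proposition~\ref{prop:sampler}).
\\
\textbf{(iii) A limit on gate placement.} Suppose that a PQC has a Clifford state preparation, one layer of arbitrary blocks of logarithmic size, and one Ising round or Clifford circuit before a single-qubit readout. Its output can then be estimated additively in polynomial time, on any graph and at every parameter setting (Theorem~\ref{thm:pqc}). For Pauli rotation gates, the same holds for its gradients and Fourier coefficients (Corollary~\ref{cor:learning}). For non-Clifford gates in the state preparation we prove explicit bounds that are exponential in general (Proposition~\ref{prop:state}).

\section{Prior Work}
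\noindent\textbf{Fourier Analysis and Gate Placement.}
\citet{nemkov} and \citet{wiedmann} compute Fourier expansions of given circuits, at exponential cost in the worst case. \citet{oh} place gates so that a chosen coefficient is nonzero, and \citet{sulimov} derive selection rules and amplitude ceilings. \citet{cerezo} argue that the structure that makes a PQC trainable often makes it simulable, and \citet{angrisani} estimate observables on average over locally scrambling circuits by discarding Pauli strings of high weight. High frequencies are carried by exactly those strings. Our guarantee keeps them, and it holds at every setting of the parameters that we allow.
\\
\noindent\textbf{Classical Estimation of Mean Values.}
Extensions of the Gottesman--Knill theorem to general circuits take time exponential in the number of non-Clifford gates \citep{ag,bbccgh}. \citet{vdn} estimates overlaps of two states that can be sampled and evaluated in a common basis, and \citet{bgm} treat product observables after shallow circuits. Two results are closest to ours. \citet{bggs} estimate matrix elements of single-qubit product operators between weighted graph states, in time $O(N4^{w}\epsilon^{-2})$, given a partition of the graph into two induced subgraphs of treewidth $w$. They name product observables in stabilizer states as a special case of their problem. \citet{zhang} estimate Pauli observables and amplitudes for arbitrary Clifford circuits around one layer of \emph{diagonal} gates. For mean values in stabilizer states, we remove both the restriction on the graph and the restriction to diagonal gates. We do not cover the general edge weights of the first paper or the phases of the amplitudes in the second.
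\\
\noindent\textbf{Brascamp--Lieb Inequalities.}
The inequality we use is due to \citet{bcct}, \citet{cdksy} and, with its optimal constant on finite groups, \citet{christ}. Our sampler follows the induction on critical subspaces of \citet{cll} and \citet{bcct}. We find these subspaces with the noncommutative rank algorithms of \citet{iqs} and \citet{hh}, through the reduction that \citet{ggow} use over the reals. Samplers for the special case of coordinate projections are known from database joins \citep{deng}. To our knowledge, the sampler for general linear maps and the connection with stabilizer states are new.

\section{Classical Estimation on Any Interaction Graph}
\noindent\textbf{Background.}
\citet{oh} place trainable blocks $W_R$ and $W_L$ before and after an encoder $S(x)$. Each block consists of a rotation layer $W^{\rm pre}$, an entangler and a rotation layer $W^{\rm post}$. The gates between the two entanglers form a tensor product $B(x)=W_L^{\rm pre}S(x)W_R^{\rm post}$. We allow its factors to act on several qubits. Throughout, the $N$ qubits are partitioned into $K$ blocks of sizes $b_1,\dots,b_K\le b$, and a \emph{contraction} is an operator of operator norm at most one.

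\begin{definition}[Stabilizer-Prepared Circuit]
\label{def:circuit}
A stabilizer-prepared circuit and its output have the form
\begin{equation}
U(x)=W_L^{\rm post}\,U_{\rm ent}\,B(x)\,C_R,\qquad f(x)=\bra{0^N}U(x)^\dagger Z_n\,U(x)\ket{0^N}.
\end{equation}
Here $C_R$ is any Clifford circuit, $B(x)=\bigotimes_kB_k(x)$ is a product of arbitrary circuits on the blocks, and $W_L^{\rm post}$ is a layer of single-qubit gates. The entangler $U_{\rm ent}$ is either any Clifford circuit or an Ising round $\exp(-\frac i2\sum_{j<k}\gamma_{jk}Z_jZ_k)$ with arbitrary real couplings.
\end{definition}

The blocks may re-upload the data any number of times. The architecture of \citet{oh} has this form on any graph if the state side uses $CZ$ couplings and $W_R^{\rm pre}$ is Clifford, as in their unit-amplitude construction. The other three rotation layers and the couplings on the readout side remain free.

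\medskip\noindent\textbf{The Output as a Sum over a Linear Space.}
The observable side follows from the Ising identities of \citet{oh}. The same reduction appears in the treatment of two-level QAOA by \citet{bggs}.

\begin{lemma}[Product Form of the Readout]
\label{lem:readout}
The operator $(W_L^{\rm post}U_{\rm ent})^\dagger Z_n(W_L^{\rm post}U_{\rm ent})$ is the Hermitian part of an efficiently computable sum $\sum_{i=1}^3\alpha_iT_i$, where each $T_i$ is a tensor product of single-qubit unitaries and $\sum_i|\alpha_i|\le\sqrt5$.
\end{lemma}

Conjugation by $B(x)$ preserves products over blocks.\footnote{Lemma~\ref{lem:readout} is proved in Appendix~\ref{app:readout}.} It therefore suffices to estimate $\bra\psi O\ket\psi$ for a stabilizer state $\ket\psi$ and a product of contractions $O=\bigotimes_kO_k$.

Label the Hermitian Pauli strings $P_e$ on block $k$ by $e\in E_k=\F_2^{2b_k}$. Multiplication of strings adds their labels, up to a phase, and the standard symplectic form records whether two strings commute. A subspace is \emph{isotropic} if all its strings commute. The labels of the stabilizer group of $\ket\psi$ form an isotropic subspace $\cS\le\bigoplus_kE_k$ of dimension $N$. With $\pi_k$ the projection onto $E_k$, the stabilizer with label $v$ is $g_v=\sigma(v)\bigotimes_kP_{\pi_kv}$, where the sign $\sigma(v)$ is efficiently computable. Since $\ket\psi\bra\psi=2^{-N}\sum_{v\in\cS}g_v$,
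\begin{equation}
\label{eq:raw}
\bra\psi O\ket\psi=\sum_{v\in\cS}\sigma(v)\prod_k\widehat O_k(\pi_kv),\qquad \widehat O_k(e)=2^{-b_k}\Tr(O_kP_e),\qquad\sum_e|\widehat O_k(e)|^2\le1 .
\end{equation}
Importance sampling of this sum needs a small sum of absolute values and a way to draw its terms. We obtain these in turn.

\medskip\noindent\textbf{The Subspace Behind the Cancellation.}
For any linear maps $\pi_k:\cC\to E_k$ over $\F_2$ and exponents $s_k\ge0$, define the \emph{defect} of a subspace $A\le\cC$, and its maximum, by
\begin{equation}
\Delta_s(A)=\dim A-\sum_ks_k\dim\pi_kA,\qquad \delta(\cC,s)=\max_{A\le\cC}\Delta_s(A)\ge0 .
\end{equation}
We write $\Delta$ and $\delta(\cC)$ when every $s_k=\frac12$. A \emph{subdistribution} is a nonnegative function whose values add up to at most one. For subdistributions $p_k$ on $E_k$, the Brascamp--Lieb inequality reads
\begin{equation}
\label{eq:BL}
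\sum_{c\in\cC}\prod_k\sqrt{p_k(\pi_kc)}\le2^{\delta(\cC)} .
\end{equation}
Thus the absolute values in \eqref{eq:raw} can add up to more than one only if $\cS$ has a subspace of positive defect. Such subspaces occur already for the GHZ state, where $\delta(\cS)=N/2-1$.

\begin{lemma}[Maximizing the Defect]
\label{lem:oracle}
If $s_k=\ell_k/D$ with integers $\ell_k\ge0$ and $D\ge1$, a maximizer of $\Delta_s$ can be found deterministically in time polynomial in the size of the matrices $\pi_k$, in $D$ and in $\sum_k\ell_k$.
\end{lemma}

Elements of $\cS$ commute, but their restrictions to a block usually do not. The next proposition shows that nothing is lost by requiring that they do.\footnote{Lemma~\ref{lem:oracle} and Proposition~\ref{prop:commuting} are proved in Appendices~\ref{app:oracle} and~\ref{app:commuting}.}

\greybox{
\begin{proposition}[\textbf{Locally Commuting Maximizer}]
\label{prop:commuting}
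For every stabilizer state and every partition into blocks, one can find in polynomial time a subspace $A_\star\le\cS$ such that $\Delta(A_\star)=\delta(\cS)$ and every $L_k=\pi_kA_\star$ is isotropic.
\end{proposition}}

\noindent\textbf{Removing the Defect.}
The strings in $L_k$ can be measured jointly on block $k$. Let $\Pi_{k,z_k}$ be the projector for outcome $z_k$, and let $d_k=2^{b_k-\dim L_k}$ be its rank. Choose a complement $\cC$ with $\cS=\cC\oplus A_\star$. We sum over $A_\star$ in \eqref{eq:raw} exactly, which replaces that part of the sum by an average over outcomes. The terms indexed by $\cC$ retain the coherences between different outcomes, so the result is an identity.

\greybox{
\begin{proposition}[\textbf{Expansion with Zero Defect}]
\label{prop:expansion}
There is an efficiently computable affine space $\cZ$ of outcomes $z=(z_1,\dots,z_K)$ such that, for all contractions $O_k$ and $z$ uniform in $\cZ$,
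\begin{equation}
\label{eq:expansion}
\bra\psi O\ket\psi=\E_{z}\sum_{c\in\cC}\sigma(c)\prod_ka_{k,z}(\pi_kc),\qquad a_{k,z}(e)=\frac{\Tr(O_kP_e\Pi_{k,z_k})}{d_k}.
\end{equation}
For every $z$, the function $|a_{k,z}|^2$ is constant on cosets of $L_k$ and defines a subdistribution on $E_k/L_k$. The induced maps $\cC\to E_k/L_k$ have $\delta(\cC)=0$.
\end{proposition}}

By \eqref{eq:BL}, the absolute values of the inner sum in \eqref{eq:expansion} add up to at most one.\footnote{Propositions~\ref{prop:expansion} and~\ref{prop:sampler} are proved in Appendices~\ref{app:expansion} and~\ref{app:sampler}.}

\medskip\noindent\textbf{Sampling the Remaining Sum.}
A \emph{weighted sample} for $F:\cC\to[0,\infty)$ with bound $\Gamma$ is a random pair $(c,w)$ such that $0\le w\le\Gamma$ always and $\E[w\,h(c)]=\sum_{c'\in\cC}F(c')h(c')$ for every function $h$. We do not need to sample from $F$ after normalization. When the total mass of $F$ is tiny, the weights may simply be tiny most of the time.

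\greybox{
\begin{proposition}[\textbf{Brascamp--Lieb Sampler}]
\label{prop:sampler}
Let $\pi_k:\cC\to E_k$, $k=1,\dots,K$, be linear maps over $\F_2$ with $\dim E_k\le R$, let $p_k$ be subdistributions on $E_k$, and let $0<\eta\le1$. In time $\poly(\dim\cC,K,2^R,1/\eta)$ one can draw a weighted sample for $F(c)=\prod_k\sqrt{p_k(\pi_kc)}$ with bound $(1+\eta)\,2^{\delta(\cC)}$.
\end{proposition}}

The sampler moves the exponents away from $\frac12$ by random steps of mean zero, until an exponent can be dropped or a nonzero proper subspace maximizes the defect. In the second case it draws a coset of that subspace and then a point of the coset. The three propositions give an algorithm in three stages.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \textbf{Locate.} Find $A_\star$, the spaces $L_k$ and a complement $\cC$. This stage does not depend on $O$.
\item \textbf{Condition.} Draw $z$ uniformly from $\cZ$ and tabulate the functions $a_{k,z}$.
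\item \textbf{Sample.} Draw $(c,w)$ for the maps $\cC\to E_k/L_k$ and the subdistributions $|a_{k,z}|^2$. Return $w$ times the phase of $\sigma(c)\prod_ka_{k,z}(\pi_kc)$, or $0$ if this product vanishes.
\end{enumerate}

\greybox{
\begin{theorem}[\textbf{Product Observables in Stabilizer States}]
\label{thm:main}
Let $\ket\psi$ be an $N$-qubit stabilizer state given by its generators, let $O_1,\dots,O_K$ be contractions on disjoint blocks of at most $b$ qubits, and let $0<\eta\le1$. A randomized classical algorithm running in time $\poly(N,2^b,1/\eta)$ returns a complex number $Y$ with
\[
\E\,Y=\bra\psi O_1\otimes\cdots\otimes O_K\ket\psi,\qquad |Y|\le1+\eta .
\]
For $b=O(\log N)$, the expectation value can thus be estimated to additive error $\epsilon$, with failure probability $p$, in time $\poly(N)\,\epsilon^{-2}\log(2/p)$.
\end{theorem}}

For example, the parity of arbitrary nonadaptive single-qubit measurements on any graph state has a mean that can be estimated classically. For PQCs we obtain the following statements.\footnote{Theorems~\ref{thm:main} and~\ref{thm:pqc} and Corollary~\ref{cor:learning} are proved in Appendix~\ref{app:theorems}. Running times count real arithmetic operations, and Appendix~\ref{app:precision} treats finite precision.}

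\greybox{
\begin{theorem}[\textbf{Stabilizer-Prepared Circuits}]
\label{thm:pqc}
For every stabilizer-prepared circuit and every input $x$, a randomized classical algorithm returns a real number $Y$ with $\E\,Y=f(x)$ and $|Y|\le3$. Its running time is polynomial in $N$, $2^b$ and the number of gates.
\end{theorem}}

\begin{corollary}[Coefficients, Gradients and Kernels]
\label{cor:learning}
Consider a stabilizer-prepared circuit of polynomial size with $b=O(\log N)$. Each of the following tasks can be done classically in time $\poly(N,1/\epsilon,\log(1/p))$ with failure probability $p$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=3pt]
\item If the inputs enter only through Pauli rotations $e^{-ix_jP/2}$ in $B(x)$, estimate any Fourier coefficient $c_\omega$ of $f$ to error $\epsilon$, and produce a list containing every $\omega$ with $|c_\omega|\ge\epsilon$ and none with $|c_\omega|<\epsilon/2$.
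\item Estimate to error $\epsilon$ the derivative of $f(x)$ with respect to an Ising coupling $\gamma_{jk}$, or to the angle of a Pauli rotation in $B(x)$ or $W_L^{\rm post}$.
\item Estimate to error $\epsilon$ the kernel $|\bra{\psi'}B(x')^\dagger B(x)\ket\psi|^2$, for any stabilizer states $\ket\psi$ and $\ket{\psi'}$.
\end{enumerate}
\end{corollary}

Part (i) applies even when there are exponentially many candidate frequencies. Part (iii) includes the covariant kernels of \citet{glick} with single-qubit feature maps, whenever the fiducial state is a graph state.

\medskip\noindent\textbf{Trainable State Preparation.}
Definition~\ref{def:circuit} fixes the first rotation layer and the state-side couplings to Clifford values. We can release them at an explicit cost.\footnote{Proposition~\ref{prop:state} is proved in Appendix~\ref{app:state}.}

\greybox{
\begin{proposition}[\textbf{Non-Clifford Gates on the State Side}]
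\label{prop:state}
Theorem~\ref{thm:pqc} holds with $|Y|\le3\Gamma$, so that the number of runs grows by a factor $\Gamma^2$, in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=3pt]
\item The blocks are single qubits, and $C_R\ket{0^N}$ is replaced by $CZ_{\cG}\bigotimes_k\ket{u_k}$ for any graph $\cG$ and any qubit states $\ket{u_k}$. Here, with $\mu_k=|\bra{u_k}Z\ket{u_k}|$,
\[
\Gamma^2=\prod_k\bigl(1+\tfrac12\mu_k(1-\mu_k)\bigr)\le(9/8)^N .
\]
\item Pauli rotations $e^{-i\theta_gP_g/2}$ are inserted anywhere in $C_R$. Here $\Gamma=\prod_g(1+|\sin\theta_g|)$.
\end{enumerate}
\end{proposition}}

Case (i) is the complete architecture of \citet{oh} with $CZ$ couplings on the state side, on any graph and with all four rotation layers free. The bound is exponential, although $(9/8)^N<2^{0.17N}$.

\medskip\noindent\textbf{Design procedure.}
These results give a test that can be run before training. Put a candidate circuit in the form of Definition~\ref{def:circuit}, allowing the extra gates of Proposition~\ref{prop:state}, and compute $2^b$ and $\Gamma$. If both are polynomial throughout the intended parameter range, evaluating the circuit to inverse-polynomial precision offers no superpolynomial quantum advantage. A denser graph, a deeper Clifford entangler, trainable readout couplings and more re-uploading within the blocks all leave this conclusion unchanged. Within the architecture of \citet{oh}, only the polar angles of the first rotation layer and non-Clifford couplings on the state side can avoid it.

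\section{Worked Examples}
We report no numerical experiments. Three examples show what the stages do and how far the theorem extends earlier work.

\medskip\noindent\textbf{The Star.}
Up to single-qubit Clifford gates, the star graph state on $N\ge3$ qubits is the GHZ state. Its stabilizers are the even $Z$-strings and their products with $X^{\otimes N}$. For $O_k=e^{i\pi Z/4}$, the sum \eqref{eq:raw} has $2^{N-1}$ nonzero terms of modulus $2^{-N/2}$, so direct importance sampling has exponential variance. The even $Z$-strings form a locally commuting maximizer of defect $N/2-1$. Then $\cZ=\{0^N,1^N\}$, the complement $\cC$ has two elements, and \eqref{eq:expansion} becomes $\frac12\sum_{z,z'\in\{0,1\}}\prod_k\bra zO_k\ket{z'}$. In this example Condition does the work.

\medskip\noindent\textbf{The Five-Cycle.}
Every nonidentity stabilizer of this graph state has weight at least three. With single-qubit blocks, a nonzero locally commuting subspace is therefore a binary code of length $l\le5$ and distance at least three, and its dimension is less than $l/2$. Hence $A_\star=0$ and nothing is measured. The sum \eqref{eq:raw} already has absolute sum at most one. A Cauchy--Schwarz inequality across a cut does not show this, because the five-dimensional space $\cS$ cannot be projected injectively onto two qubits. In this example Sample does the work.

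\medskip\noindent\textbf{Dense Graphs.}
Suppose that a graph splits into two induced subgraphs of treewidth at most $w$. It then has at most $wN$ edges inside the two parts, so there are at most $2^N2^{N^2/4}N^{2wN}$ such graphs. Single-qubit Clifford gates multiply this count by at most $24^N$. For $w\le N/(16\log_2N)$ the total is $2^{3N^2/8+O(N)}$, out of $2^{N(N-1)/2}$ graphs. The running-time bound of \citet{bggs} is thus superpolynomial for almost every graph state, in every local Clifford frame. Theorem~\ref{thm:main} applies to all of them.

\section{Conclusion}
Products of contractions on blocks of logarithmic size can be estimated additively in every stabilizer state in classical polynomial time. The reason is that the Brascamp--Lieb defect of a stabilizer group is attained on a subgroup that can be measured locally. For quantum neural networks, this separates spectral reach from computational hardness. A stabilizer state and one Ising round on the readout can give the highest frequency unit amplitude, yet no interaction graph makes the output of such a circuit hard to estimate. It remains open whether the same holds when the state-side couplings or the first rotation layer are arbitrary.

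\appendix
\section{Proofs of Lemmas, Propositions and Theorems}

\subsection{Proof of Lemma~\ref{lem:readout}}
\label{app:readout}
\begin{proof}
Conjugation by $W_L^{\rm post}$ turns $Z_n$ into $M_1=m_xX_n+m_yY_n+m_zZ_n$ with $m_x^2+m_y^2+m_z^2=1$. A Clifford entangler maps the three terms to signed Pauli strings, and $|m_x|+|m_y|+|m_z|\le\sqrt3$.

For an Ising round, only the couplings at $n$ act on $M_1$. They form $e^{-iZ_n\Phi/2}$ with $\Phi=\sum_{k\ne n}\gamma_{nk}Z_k$, where $\gamma_{nk}=\gamma_{kn}$. Conjugation by this gate fixes $Z_n$ and multiplies $X_n+iY_n=2\ket0\bra1_n$ by $e^{i\Phi}$. Since $M_1$ is the Hermitian part of $m_zZ_n+(m_x-im_y)(X_n+iY_n)$, its conjugate is the Hermitian part of
\[
m_zZ_n+(m_x-im_y)X_ne^{i\Phi}+i(m_x-im_y)Y_ne^{i\Phi}.
\]
The operator $e^{i\Phi}$ is a product of single-qubit unitaries, and $|m_z|+2(m_x^2+m_y^2)^{1/2}\le\sqrt5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}
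\label{app:oracle}
We use the following result of \citet{iqs} and \citet{hh}. \emph{Given square matrices $M_1,\dots,M_l$ over $\F_2$, a subspace $X$ maximizing $\dim X-\dim\sum_iM_iX$ can be found in deterministic polynomial time.} This is the maximum vanishing subspace problem of \citet{hh}, whose second subspace is the annihilator of $\sum_iM_iX$. Rectangular matrices can be padded with zeros. Zero rows do not change the objective. After zero columns are added, every maximizer contains the new coordinates and projects onto a maximizer of the original problem.

\begin{proof}
Consider the maps $\cC^D\to\bigoplus_kE_k^{\ell_k}$ that send $(c_1,\dots,c_D)$ to $\pi_kc_i$ in the $j$-th copy of $E_k$ and to zero elsewhere, one map for each triple $(i,k,j)$. For $X\le\cC^D$, let $A\le\cC$ be the span of all components of all vectors in $X$. The images of $X$ under these maps span $\bigoplus_k(\pi_kA)^{\ell_k}$, and $X\le A^D$. The objective at $X$ is therefore at most $D\Delta_s(A)$, with equality for $X=A^D$. Hence the space $A$ obtained from an optimal $X$ maximizes $\Delta_s$.
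\end{proof}

\subsection{Proof of Proposition~\ref{prop:commuting}}
\label{app:commuting}
\begin{proof}
Find any maximizer $A\le\cS$ by Lemma~\ref{lem:oracle}. Let $J_k$ be the radical of $\pi_kA$, that is, the space of its elements that commute with all of $\pi_kA$. Set
\[
A_\star=\{v\in A:\ \pi_kv\in J_k\text{ for every }k\}.
\]
Gaussian elimination computes these spaces, and $\pi_kA_\star\le J_k$ is isotropic.

The symplectic form induces a nondegenerate form on each $\pi_kA/J_k$, and hence on their direct sum. The natural map $A\to\bigoplus_k\pi_kA/J_k$ preserves the form and has kernel $A_\star$. Its image is isotropic because $A\le\cS$ is. An isotropic subspace of a nondegenerate space has at most half its dimension, so
\[
\dim A-\dim A_\star\le\tfrac12\sum_k\bigl(\dim\pi_kA-\dim J_k\bigr).
\]
It follows that $\Delta(A_\star)\ge\dim A_\star-\frac12\sum_k\dim J_k\ge\Delta(A)=\delta(\cS)$.
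\end{proof}

\subsection{Proof of Proposition~\ref{prop:expansion}}
\label{app:expansion}
\begin{proof}
\textbf{Step 1 (the outcomes).} Choose a basis $(l_{k,i})_i$ of $L_k$. The strings $P_{l_{k,i}}$ commute and are independent, so
\[
\Pi_{k,z_k}=\prod_i\tfrac12\bigl(I+(-1)^{z_{k,i}}P_{l_{k,i}}\bigr)
\]
is a projector of rank $d_k$. The products $\Pi_z=\bigotimes_k\Pi_{k,z_k}$ add up to the identity. For $v\in A_\star$, the stabilizer $g_v$ is a signed product of the strings $P_{l_{k,i}}$. Thus $g_v\Pi_z=\pm\Pi_z$, and the sign is an affine function of $z$. Let $\cZ$ be the affine space on which these signs are $+1$ for every $v\in A_\star$. It is computed from a basis of $A_\star$. The projector onto the common $+1$ eigenspace of these stabilizers is
\[
\frac1{|A_\star|}\sum_{v\in A_\star}g_v=\sum_{z\in\cZ}\Pi_z .
\]
Taking traces gives $2^N/|A_\star|=|\cZ|\prod_kd_k$.

\textbf{Step 2 (the identity).} Since $g_{c+v}=g_cg_v$,
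\[
\ket\psi\bra\psi=2^{-N}\sum_{c\in\cC}g_c\sum_{v\in A_\star}g_v
=\frac1{|\cZ|}\sum_{z\in\cZ}\sum_{c\in\cC}\sigma(c)\bigotimes_k\frac{P_{\pi_kc}\Pi_{k,z_k}}{d_k}.
\]
Multiplying by $O$ and taking the trace gives \eqref{eq:expansion}.

\textbf{Step 3 (the local norms).} Fix $k$ and $z$, and write $\Pi=\Pi_{k,z_k}$. For $l\in L_k$ we have $P_l\Pi=\pm\Pi$, so $P_{e+l}\Pi$ and $P_e\Pi$ differ by a phase. Hence $|a_{k,z}|$ is constant on cosets of $L_k$. The projector $\Pi$ is a linear combination of strings from $L_k$. Therefore $\Tr((P_e\Pi)^\dagger P_{e'}\Pi)=\Tr(P_eP_{e'}\Pi)$ vanishes unless $e+e'\in L_k$, and it equals $d_k$ for $e=e'$. As $e$ runs over coset representatives, the operators $P_e\Pi/\sqrt{d_k}$ are orthonormal for the trace inner product. Bessel's inequality gives
\[
\sum_{e\in E_k/L_k}|a_{k,z}(e)|^2
=\frac1{d_k}\sum_{e\in E_k/L_k}\Bigl|\Tr\Bigl((O_k^\dagger\Pi)^\dagger\frac{P_e\Pi}{\sqrt{d_k}}\Bigr)\Bigr|^2
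\le\frac{\Tr(\Pi O_kO_k^\dagger\Pi)}{d_k}\le1 .
\]

\textbf{Step 4 (the defect).} For $A\le\cC$, the defect with respect to the induced maps is
\[
\dim A-\tfrac12\sum_k\dim\bigl((\pi_kA+L_k)/L_k\bigr)=\Delta(A\oplus A_\star)-\Delta(A_\star),
\]
which is at most zero because $A_\star$ maximizes $\Delta$ on $\cS$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampler}}
\label{app:sampler}
\begin{proof}
We may assume $R\ge1$ and $\dim\cC\ge1$. Let $D$ be the least even integer with $D\ge R^2(2K+1)\dim\cC/\eta$, and put $\tau=R^2/D$. These two numbers stay fixed during the recursion.

We treat all exponent vectors $s$ whose entries are nonnegative multiples of $1/D$. Put
\[
F_s(c)=\prod_kp_k(\pi_kc)^{s_k},\qquad\text{with }0^0=1 .
\]
For a given instance, let $q=\dim\cC$ and $r_k=\dim\pi_k\cC$. Call $k$ \emph{active} if $s_kr_k>0$, and let $a$ be the number of active indices. By induction on $q\ge1$, and on $a$ for fixed $q$, we construct a weighted sample for $F_s$ with bound
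\begin{equation}
\label{eq:induction}
2^{\,\delta(\cC,s)+\tau[(2K+1)(q-1)+a]} .
\end{equation}
For the original instance this is at most $2^{\delta(\cC)+\eta}\le(1+\eta)2^{\delta(\cC)}$.

We use two elementary rules. First, if $F\le H$ and $(c,w)$ is a weighted sample for $H$, then $(c,wF(c)/H(c))$ is one for $F$ with the same bound, where $0/0=0$. Second, a random choice among samplers with a common bound gives a sampler with that bound for the corresponding convex combination of their functions.

\textbf{Step 1 (at most one active index).} An inactive index contributes to $F_s$ a factor in $[0,1]$ that does not depend on $c$, and it contributes nothing to $\Delta_s$. Let $\Sigma=\sum_cF_s(c)$. If $a=0$, then $\Sigma\le2^q=2^{\Delta_s(\cC)}$. If $k$ is the only active index, then
\[
\Sigma\le2^{q-r_k}\sum_{e\in\pi_k\cC}p_k(e)^{s_k}
\le2^{q-r_k}\max\{1,2^{r_k(1-s_k)}\}
=\max\{2^{\Delta_s(\ker\pi_k)},2^{\Delta_s(\cC)}\}.
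\]
The second inequality uses $p^{s_k}\le p$ for $s_k\ge1$ and H\"older's inequality for $s_k<1$. In both cases $\Sigma\le2^{\delta(\cC,s)}$. We compute $\Sigma$ and draw $c$ from $F_s/\Sigma$. For $a=0$ this distribution is uniform. For $a=1$ we enumerate $\pi_k\cC$, draw the value of $\pi_kc$ and choose a uniform point of its fibre. We return $(c,\Sigma)$, or $(0,0)$ if $\Sigma=0$.

\textbf{Step 2 (moving two exponents).} Let $j\ne k$ be active. For an integer $t$, define $s(t)$ by
\[
s_j(t)=s_j+tr_k/D,\qquad s_k(t)=s_k-tr_j/D,
\]
leaving the other entries unchanged. The integers with $s(t)\ge0$ form an interval $[t_{\min},t_{\max}]$ containing $0$. The defects of $0$ and $\cC$ do not depend on $t$. For every subspace $A$, one step changes the defect by
\begin{equation}
\label{eq:step}
\bigl|r_k\dim\pi_jA-r_j\dim\pi_kA\bigr|/D\le r_jr_k/D\le\tau .
\end{equation}
For each $t$ in the interval, compute a maximizer $A_t$ of $\Delta_{s(t)}$ by Lemma~\ref{lem:oracle}. If $A_t\in\{0,\cC\}$, then
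\begin{equation}
\label{eq:trivial}
\delta(\cC,s(t))=\max\{0,\Delta_s(\cC)\}\le\delta(\cC,s).
\end{equation}
Call $t$ a \emph{stop} if $A_t\notin\{0,\cC\}$ or $t\in\{t_{\min},t_{\max}\}$. Let $t_+$ be the least nonnegative stop and $t_-$ the greatest nonpositive stop. Either both are $0$, or each is adjacent to an integer that is not a stop. By \eqref{eq:step} and \eqref{eq:trivial}, in both cases
\begin{equation}
\label{eq:stop}
\delta(\cC,s(t_\pm))\le\delta(\cC,s)+\tau .
\end{equation}
Choose $\lambda_\pm>0$ with $\lambda_++\lambda_-=1$ and $\lambda_+t_++\lambda_-t_-=0$. Wherever $F_s>0$, the weighted arithmetic--geometric mean inequality gives
\[
F_s=F_{s(t_+)}^{\lambda_+}F_{s(t_-)}^{\lambda_-}\le\lambda_+F_{s(t_+)}+\lambda_-F_{s(t_-)},
\]
and the inequality is trivial elsewhere. We choose $t=t_\pm$ with probability $\lambda_\pm$. By the two rules, it suffices to produce a weighted sample for $F_{s(t)}$ with bound \eqref{eq:induction}. Steps 3 and 4 do this for the two kinds of stop.

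\textbf{Step 3 (dropping an index).} Suppose $A_t\in\{0,\cC\}$. Then $t$ is an endpoint, so $s_k(t)<r_j/D$ or $s_j(t)<r_k/D$. Replace such a small entry by zero and call the resulting vector $s'$. Each defect increases by at most $r_jr_k/D\le\tau$, so \eqref{eq:trivial} gives $\delta(\cC,s')\le\delta(\cC,s)+\tau$. At most $a-1$ indices remain active, and the induction hypothesis gives a weighted sample for $F_{s'}$ with bound \eqref{eq:induction}. Since the $p_i$ take values in $[0,1]$, we have $F_{s(t)}\le F_{s'}$, and the first rule applies.

\textbf{Step 4 (splitting the space).} Suppose $A=A_t\notin\{0,\cC\}$, and use the exponents $s(t)$. For the quotient maps $\bar\pi_i:\cC/A\to E_i/\pi_iA$, a subspace $A'/A$ has defect $\Delta_{s(t)}(A')-\Delta_{s(t)}(A)\le0$. For the restricted maps $A\to\pi_iA$, the maximum defect is $\delta(\cC,s(t))$.

Let $\bar p_i$ be the subdistribution obtained by summing $p_i$ over cosets of $\pi_iA$. Recursively draw a weighted sample $(\bar c,w_1)$ for the quotient maps and the $\bar p_i$, and choose a representative $c_0$ of $\bar c$. For $e\in\pi_iA$ put
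\[
p_i'(e)=p_i(\pi_ic_0+e)/\bar p_i(\bar\pi_i\bar c),
\]
again with $0/0=0$. These are subdistributions. Recursively draw $(u,w_2)$ for the restricted maps and the $p_i'$, using fresh randomness. For every $u\in A$,
\[
F_{s(t)}(c_0+u)=\prod_i\bar p_i(\bar\pi_i\bar c)^{s_i(t)}\prod_ip_i'(\pi_iu)^{s_i(t)} .
\]
Taking the expectation over the second draw and then over the first shows that $(c_0+u,w_1w_2)$ is a weighted sample for $F_{s(t)}$. The two spaces have positive dimensions that add up to $q$, and each instance has at most $K$ active indices. By the induction hypothesis and \eqref{eq:stop}, the binary logarithm of the bound is at most
\[
\delta(\cC,s)+\tau+\tau\bigl[(2K+1)(q-2)+2K\bigr]=\delta(\cC,s)+\tau(2K+1)(q-1).
\]
This establishes \eqref{eq:induction}.

\textbf{Step 5 (running time).} A run follows only the chosen value of $t$. If the original space has dimension $q$, the run makes at most $q-1$ splits and visits at most $2q-1$ spaces. It drops at most $K$ indices on each, so there are $O(qK)$ calls. The sum $\sum_is_ir_i$ is initially at most $KR/2$. Step 2 preserves it, and Steps 3 and 4 cannot increase it. Every active exponent is therefore at most $KR/2$. Consequently each interval in Step 2 has at most $DKR/2+1$ points, and each use of Lemma~\ref{lem:oracle}, with the inactive indices omitted, takes polynomial time. All other work is linear algebra over $\F_2$ and arithmetic on tables of size at most $2^R$.
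\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:pqc} and Corollary~\ref{cor:learning}}
\label{app:theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Locate, Condition and Sample. By Proposition~\ref{prop:expansion}, the sampler applies with $R=2b$ and $\delta(\cC)=0$, so $|Y|\le1+\eta$. Given $z$, it samples the modulus of the summand in \eqref{eq:expansion}, and we multiply its weight by the phase of that summand. Thus $\E[Y\mid z]$ is the inner sum in \eqref{eq:expansion}, and $\E\,Y=\bra\psi O\ket\psi$. The running time follows from $K,\dim\cC\le N$. For the last statement, take $\eta=1$ and apply Hoeffding's inequality to the real and imaginary parts of independent runs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pqc}]
Let $\ket\psi=C_R\ket{0^N}$. Lemma~\ref{lem:readout} gives
\begin{equation}
\label{eq:three}
f(x)=\mathrm{Re}\sum_{i=1}^3\alpha_i\bra\psi B(x)^\dagger T_iB(x)\ket\psi ,
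\end{equation}
and each $B(x)^\dagger T_iB(x)$ is a product of block unitaries. Obtain $Y_1,Y_2,Y_3$ from Theorem~\ref{thm:main} with $\eta=\frac13$ and return $\mathrm{Re}\sum_i\alpha_iY_i$. Its modulus is at most $\frac43\sqrt5<3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
(i) If there are $T$ encoding gates, $f$ depends on at most $T$ inputs and has degree at most $T$ in each. For $x$ uniform on the grid of spacing $2\pi/(2T+1)$, we have $c_\omega=\E_x[f(x)e^{-i\omega\cdot x}]$. Substituting the estimator of Theorem~\ref{thm:pqc} for $f(x)$ gives an unbiased estimator of $c_\omega$ bounded by $3$.

For the list we use the search of \citet{km}. For a prefix $\alpha\in\{-T,\dots,T\}^j$, orthogonality on the grid gives
\[
\sum_{\omega\text{ extends }\alpha}|c_\omega|^2=\E\bigl[f(y,u)f(y',u)e^{-i\alpha\cdot(y-y')}\bigr].
\]
Here $y,y'$ are independent uniform values of the first $j$ inputs, and $u$ is a uniform value of the others. Two independent runs give an unbiased estimator of this weight bounded by $9$. Extend prefixes one coordinate at a time, estimate each weight to error $\epsilon^2/4$, and keep a prefix if its estimate is at least $\epsilon^2/2$. If all estimates are accurate, every prefix of a frequency with $|c_\omega|\ge\epsilon$ is kept, and every kept prefix has weight at least $\epsilon^2/4$. Since $\sum_\omega|c_\omega|^2\le1$, at most $4/\epsilon^2$ prefixes survive at each length. We abort if more do. A union bound over the polynomially many estimates proves the claim.

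(ii) By the parameter-shift rule \citep{mitarai}, the derivative is half the difference of the outputs at the angles $\theta\pm\pi/2$. Both shifted circuits are stabilizer-prepared.

(iii) Put $V=B(x')^\dagger B(x)$. The projector $\ket{\psi'}\bra{\psi'}$ is the average of the stabilizers $g$ of $\ket{\psi'}$, so the kernel equals $\E_g\bra\psi V^\dagger gV\ket\psi$. Draw $g$ uniformly and apply Theorem~\ref{thm:main} to the block product $V^\dagger gV$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:state}}
\label{app:state}
\begin{proof}
By \eqref{eq:three}, it suffices to estimate the expectation of a product $V=\bigotimes_kV_k$ of block unitaries, without bias and with bound $\frac43\Gamma$.

(i) Let $t_k$ be a most likely outcome of measuring $\ket{u_k}$ in the computational basis, and order that basis with $\ket{t_k}$ first. Up to a diagonal unitary, $\ket{u_k}=\Lambda_k\ket+$ with $\Lambda_k=\mathrm{diag}(\sqrt{1+\mu_k},\sqrt{1-\mu_k})$. Diagonal operators commute with $CZ_\cG$. After absorbing the diagonal unitaries into the $V_k$, the expectation is $\bra\cG\bigotimes_k\Lambda_kV_k\Lambda_k\ket\cG$, where $\ket\cG=CZ_\cG\ket+^{\otimes N}$.

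Drop the index $k$. Up to diagonal unitaries on the left and right, which commute with $\Lambda$, the matrix $V$ is a real rotation with cosine $c\ge0$ and sine $s$. For this rotation,
\[
\Lambda\begin{pmatrix}c&-s\\s&c\end{pmatrix}\Lambda
=\mu c\cdot2\ket t\bra t+\begin{pmatrix}(1-\mu)c&-\sqrt{1-\mu^2}\,s\\ \sqrt{1-\mu^2}\,s&(1-\mu)c\end{pmatrix}.
\]
The last matrix is $\beta\ge0$ times a rotation, with $\beta^2=1-\mu^2-2\mu(1-\mu)c^2$. Restoring the diagonal unitaries gives
\begin{equation}
\label{eq:delete}
\Lambda V\Lambda=\mu c\,e^{i\varphi}\cdot2\ket t\bra t+\beta V'
\end{equation}
for a phase $\varphi$ and a unitary $V'$. Let $\kappa=\mu c+\beta$. For $0<\mu<1$, the Cauchy--Schwarz inequality gives
\[
\kappa^2\le\bigl(\beta^2+2\mu(1-\mu)c^2\bigr)\Bigl(1+\frac{\mu}{2(1-\mu)}\Bigr)=1+\tfrac12\mu(1-\mu)\le\tfrac98 .
\]
For $\mu\in\{0,1\}$ we have $\kappa\le1$ directly.

If some $\kappa_k$ vanishes, the expectation is zero. Otherwise choose one of the two terms in \eqref{eq:delete} independently for each qubit, with probabilities $\mu_kc_k/\kappa_k$ and $\beta_k/\kappa_k$. Let $J$ be the set of qubits that receive the first term. Since $\sqrt2\ket t\bra t$ maps $\ket+$ to $\ket t$, the vector
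\[
\ket{\psi_J}=\prod_{k\in J}\sqrt2\,\ket{t_k}\bra{t_k}_k\,\ket\cG
\]
is a normalized stabilizer state. Apply Theorem~\ref{thm:main} with $\eta=\frac13$ to $\ket{\psi_J}$ and $\bigotimes_{k\notin J}V_k'$, and multiply the result by $\prod_k\kappa_k\prod_{k\in J}e^{i\varphi_k}$. Expanding the product of \eqref{eq:delete} over all qubits shows that this estimator is unbiased, and $\prod_k\kappa_k\le\Gamma$.

(ii) Write each inserted gate as $\cos(\theta_g/2)I-i\sin(\theta_g/2)P_g$ and move the Pauli operators through the Clifford gates. The prepared state becomes $\sum_y\alpha_yQ_y\ket\psi$, where $\ket\psi=C_R\ket{0^N}$, the string $y$ selects one term of each gate, and $Q_y$ is an efficiently computable Pauli operator. The moduli $|\alpha_y|$ factor over the gates, and
\[
\Bigl(\sum_y|\alpha_y|\Bigr)^2=\prod_g\bigl(|\cos(\theta_g/2)|+|\sin(\theta_g/2)|\bigr)^2=\Gamma .
\]
Draw $y$ and $y'$ independently with probabilities proportional to these moduli. Apply Theorem~\ref{thm:main} with $\eta=\frac13$ to the block product $Q_{y'}^\dagger VQ_y$, and multiply the result by $\Gamma$ and by the phase of $\overline{\alpha_{y'}}\alpha_y$.
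\end{proof}

\section{Detailed Explanation}
\subsection{Finite Precision}
\label{app:precision}
Exact unbiasedness refers to a model with real arithmetic, rational powers and sampling from explicitly listed probabilities. The additive-error statements also hold on a probabilistic Turing machine, up to factors polynomial in $\log(1/\epsilon)$. First replace each $O_k$ by a contraction with dyadic real and imaginary parts at distance at most $\epsilon/(3K)$. This changes the expectation by at most $\epsilon/3$. The values $|a_{k,z}|^2$ are then rational. Every table entry in the recursion is a sum of these values or a ratio of two such sums, so it has polynomial bit length and can be tested exactly for zero. Subspaces and exponents are computed exactly. All weights and sampling probabilities arise from the table entries by polynomially many powers, sums, products and quotients of nonnegative numbers. They can therefore be evaluated to relative error $2^{-l}$ in time polynomial in $l$ and the parameters of the theorem. The output is bounded and each run makes polynomially many random choices, so $l=O(b+\log(N/\epsilon))$ keeps the additional bias below $\epsilon/3$.

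\subsection{Noisy Blocks}
Theorem~\ref{thm:pqc} remains true if each $B_k(x)$ is an explicitly given quantum channel on its block. The adjoint of a channel is unital and completely positive, so it maps contractions to contractions. The three operators in \eqref{eq:three} are then still products of contractions, and Theorem~\ref{thm:main} applies.

\section{Limitations and Potentials}
Our polynomial-time results need a stabilizer state, disjoint blocks of logarithmic size and additive error. We have not resolved graph-based forrelation for arbitrary edge weights, and our bound for an arbitrary first rotation layer is exponential. Between two different stabilizer states we estimate the modulus of a matrix element, but not its phase. The restriction to additive error is unavoidable under standard assumptions, since computing Pauli expectations to multiplicative error is GapP-hard already for one layer of diagonal gates \citep{zhang}. We make no claim about sampling all output qubits, or about several non-Clifford layers separated by global entanglers. A constant number of such layers already suffices for the quantum part of factoring \citep{hs}. Passing the placement test does not show that a circuit is hard. Finally, our running time is a polynomial of high degree, because the sampler repeatedly solves noncommutative rank problems, and we have not implemented it. A faster routine for single-qubit blocks would be the first step towards a practical simulator.

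\end{document}
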